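# The Generalized Representer Theorem by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized representer theorem says that every minimizer of an arbitrary empirical cost plus a strictly increasing function of a kernel norm is a kernel expansion on the training points. The standard proof uses orthogonal projection in feature space. We give a self-contained proof that needs no feature space geometry. The desired expansion is a system of linear equations for its coefficients. If the system has no solution, some combination of its equations reads $0=1$, and the same combination of kernel functions is a direction in which the risk decreases. The argument uses no projection, no Pythagorean or Cauchy–Schwarz step, and no property of the kernel other than symmetry.

## 1 Introduction

Kernel methods are computationally feasible because of the representer theorem, which reduces an optimization over functions to one over finitely many coefficients. Schölkopf, Herbrich, Smola and Williamson [11] proved it for arbitrary costs and arbitrary strictly increasing functions of the norm. Their proof is short once the geometry of a reproducing kernel Hilbert space (RKHS) has been developed. We show that this geometry can be left out.

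The rest of this section fixes notation and proves the two elementary facts we need. Section 2 contains the theorem, its proof, a comparison with earlier proofs, and some extensions and examples. Section 3 concludes.

### 1.1 Kernel Expansions

Let $\mathcal X$ be a nonempty set and $k:\mathcal X\times\mathcal X\to\mathbb R$ a positive definite kernel. This means that all its Gram matrices are symmetric and positive semidefinite. They may be singular. We use the function class and norm that appear in the statement of the theorem in [11].

**Definition 1 (Function class)** *The class $\mathcal F$ consists of the functions on $\mathcal X$ given by convergent series*

$$f=\sum_{l=1}^{\infty}\beta_l\,k(\cdot,z_l),\qquad \beta_l\in\mathbb R,\ z_l\in\mathcal X, \tag{1}$$

*with finite RKHS norm*

$$\|f\|^2=\sum_{l,l'=1}^{\infty}\beta_l\beta_{l'}\,k(z_l,z_{l'}). \tag{2}$$

Let $f\in\mathcal F$, let $t\in\mathbb R$, and let $v=\sum_{j=1}^n\gamma_jk(\cdot,u_j)$ be a finite expansion. Then $f-tv\in\mathcal F$, and

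$$\|f-tv\|^2=\|f\|^2-2t\sum_{j=1}^n\gamma_jf(u_j)+t^2\|v\|^2. \tag{3}$$

To see this, put the $n$ terms of $-tv$ in front of the series (1), which does not affect convergence. The double sum (2) gains $n$ rows and $n$ columns. Their common block contributes $t^2\|v\|^2$. By symmetry of $k$, each of the two mixed blocks contributes

$$-t\sum_j\gamma_j\sum_l\beta_lk(u_j,z_l)=-t\sum_j\gamma_jf(u_j).$$

### 1.2 Linear Equations

The second fact is the algebraic Fredholm alternative (see [12, Chapter 3]). We allow infinitely many equations, which makes no difference to the usual proof by Gaussian elimination.

**Lemma 2 (Elimination)** *If a family of real linear equations in finitely many unknowns has no solution, then some finite linear combination of the equations reads $0=1$.*

**Proof.** We use induction on the number of unknowns. If no unknown has a nonzero coefficient in any equation, then some equation reads $0=b$ with $b\ne0$, and we divide it by $b$.

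Otherwise, pick an equation in which some unknown occurs, and subtract multiples of it from all the others to remove that unknown. The resulting family has no solution, because the chosen equation would extend any solution to one of the original family. By induction, a finite combination of the new equations reads $0=1$. It is also a finite combination of the original ones. ∎

## 2 The Representer Theorem

The following is Theorem 4 of [11].

**Theorem 3 (Nonparametric Representer Theorem)** *Let $\mathcal X$, $k$ and $\mathcal F$ be as above, and let $(x_1,y_1),\dots,(x_m,y_m)\in\mathcal X\times\mathbb R$. Let $c:(\mathcal X\times\mathbb R^2)^m\to\mathbb R\cup\{\infty\}$ be arbitrary and $g:[0,\infty)\to\mathbb R$ strictly increasing. If $f$ minimizes*

$$R[f]=c\big((x_1,y_1,f(x_1)),\dots,(x_m,y_m,f(x_m))\big)+g(\|f\|) \tag{4}$$

*over $\mathcal F$, then there are $\alpha_1,\dots,\alpha_m\in\mathbb R$ such that*

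$$\sum_{i=1}^m\alpha_i\,k(x,x_i)=f(x)\qquad\text{for all }x\in\mathcal X. \tag{5}$$

Some comments are in order first. A minimizer is understood to have finite risk. This convention is also implicit in [11], and it excludes only the case $R\equiv\infty$, in which the conclusion can fail. Neither $c$ nor $g$ has to be continuous or convex, and training points may repeat.

The theorem originates with Kimeldorf and Wahba [6]. It was extended to nonquadratic costs in [3] and to general $g$ in [11]. The simplest earlier proof known to us is the one in [11], which projects $f$ onto the span of the $k(\cdot,x_i)$. The same argument gives the sufficiency half of the characterizations in [1, 4], and it is still the textbook proof [2, Theorem 6.11].

The closest relative of our proof is the classical variational argument for minimum norm interpolation (see [5], and [7, 13] for Banach spaces). There one shows that a minimizer is orthogonal to every function vanishing on the data, and then identifies a double annihilator. The second step uses the projection theorem, the Hahn–Banach theorem, or the lemma on common null spaces of linear functionals [10, Lemma 3.9]. We take from that argument the idea of moving $f$ without changing its values on the data. Our simplification is to apply the linear algebra directly to the pointwise equations (5). This produces the direction of movement at once, with no dot product, dual space or annihilator to construct.

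**Proof.** Regard (5) as a family of linear equations in $\alpha_1,\dots,\alpha_m$, one for each $x\in\mathcal X$, and suppose it has no solution. By Lemma 2, the equations at some points $u_1,\dots,u_n$, with some weights $\gamma_1,\dots,\gamma_n$, add up to $0=1$:

$$\sum_j\gamma_j\,k(u_j,x_i)=0\quad(i=1,\dots,m),\qquad\qquad\sum_j\gamma_j\,f(u_j)=1. \tag{6}$$

Put $v=\sum_j\gamma_jk(\cdot,u_j)$. Since $k$ is symmetric, the first part of (6) says that $v(x_i)=0$ for all $i$. So $f-tv$ has the same cost as $f$. By (3), the second part of (6) gives

$$\|f-tv\|^2=\|f\|^2-2t+t^2\|v\|^2<\|f\|^2 \tag{7}$$

for small $t>0$. Hence $R[f-tv]<R[f]$, a contradiction. ∎

**Remark 4 (Comparison with projection)** To compare the two proofs on equal terms, we write out the projection proof from the same starting point. It has three steps.

(a) *The projection exists.* For every $f\in\mathcal F$, some $h=\sum_i\alpha_ik(\cdot,x_i)$ agrees with $f$ on the training points. If not, Lemma 2 gives (6) with all the $u_j$ among the training points. Then $\|v\|^2=\sum_j\gamma_jv(u_j)=0$, and (3) makes $\|f-tv\|^2$ negative for large $t$, which is impossible.

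(b) *Pythagoras.* We have $\|h\|^2=\sum_i\alpha_ih(x_i)=\sum_i\alpha_if(x_i)$, so (3) gives $\|f-h\|^2=\|f\|^2-\|h\|^2$. As $f$ and $h$ have the same cost, a minimizer $f$ must satisfy $\|f-h\|=0$.

(c) *The norm is definite.* If $\|w\|=0$, then (3) gives $0\le\|w-tk(\cdot,x)\|^2=-2t\,w(x)+t^2k(x,x)$ for all $t$, so $w(x)=0$. Taking $w=f-h$ yields $f=h$.

This takes one elimination and three applications of (3), each combined with the nonnegativity of (2). One can replace (a) by Gram–Schmidt orthogonalization, an induction comparable to Lemma 2, but (b) and (c) remain. Our proof takes one elimination and one application of (3), and never uses nonnegativity. The whole of it is about as long as step (a).

The extra steps do yield more. Steps (a) and (b) show that $h$ is at least as good as $f$ even when $g$ is only nondecreasing. That variant, mentioned in [11], is not part of Theorem 3, and we claim no simplification of it.

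The semiparametric theorem, stated without proof in [11], follows by adding equations to the system. No rank assumption is needed, and the side conditions familiar from spline theory [6] come out as well.

**Theorem 5 (Semiparametric Representer Theorem)** *In the setting of Theorem 3, let $\psi_1,\dots,\psi_M$ be real functions on $\mathcal X$. Suppose that $(f,h)$ minimizes*

$$c\big((x_i,y_i,f(x_i)+h(x_i))_{i=1,\dots,m}\big)+g(\|f\|) \tag{8}$$

*over $\mathcal F\times\operatorname{span}\{\psi_p\}$, with finite value. Then (5) holds with coefficients that also satisfy*

$$\sum_{i=1}^m\alpha_i\,\psi_p(x_i)=0\qquad(p=1,\dots,M). \tag{9}$$

**Proof.** Suppose (5) and (9) have no common solution. By Lemma 2, there are weights $\gamma_j$ on the equations (5) at finitely many points $u_j$, and weights $\delta_p$ on the equations (9), that produce $0=1$. Put $v=\sum_j\gamma_jk(\cdot,u_j)$ and $q=\sum_p\delta_p\psi_p$. Then $v+q$ vanishes on the training points and $\sum_j\gamma_jf(u_j)=1$. So $(f-tv,\,h-tq)$ has the same cost as $(f,h)$, and (7) contradicts minimality. ∎

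**Remark 6 (Biased regularization)** Suppose a term $-\langle f_0,f\rangle$ is added to (4), where $f_0$ lies in the RKHS, as in [11]. Add a term $\alpha_0f_0(x)$, with a new unknown $\alpha_0$, to the left side of (5). Then (6) gains the relation $\sum_j\gamma_jf_0(u_j)=0$. By the reproducing property this says $\langle f_0,v\rangle=0$, so the bias is constant along $f-tv$. The same contradiction shows that every minimizer lies in the span of $f_0$ and the $k(\cdot,x_i)$.

**Remark 7 (Symmetry suffices)** Positive definiteness served only to make $\|f\|$ meaningful in (4). Let $k$ be any symmetric kernel. For a finite expansion $f$, let $Q(f)$ denote the double sum (2), which may now be negative. It depends only on the function $f$, since two expansions $(\beta_l,z_l)$ and $(\beta'_r,z'_r)$ of $f$ satisfy

$$\sum_l\beta_lf(z_l)=\sum_{l,r}\beta_l\beta'_r\,k(z_l,z'_r)=\sum_r\beta'_rf(z'_r).$$

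Replace $g(\|f\|)$ in (4) by $G(Q(f))$, where $G:\mathbb R\to\mathbb R$ is strictly increasing. With $Q$ in place of $\|\cdot\|^2$, the proof of Theorem 3 shows that every minimizer over the finite expansions satisfies (5). For indefinite kernels minimizers often do not exist, and the Kreĭn space representer theorem of [8] (see also [9]) treats stationary points instead.

We close the section with three examples.

**Example 8 (Finding the direction)** Let $k(x,x')=\min(x,x')$ on $[0,\infty)$, with the single training point $x_1=1$, and let $f=k(\cdot,2)$. At $x=2$ and $x=1$, the equations (5) read $\alpha_1=2$ and $\alpha_1=1$. Their difference is $0=1$, so the proof selects $v=k(\cdot,2)-k(\cdot,1)$. Indeed $v(1)=0$, and $\|f-tv\|^2=2-2t+t^2<\|f\|^2$ for $0<t<2$.

**Example 9 (Support vector machines)** Take the hinge or $\varepsilon$-insensitive loss, $g(s)=\lambda s^2$ with $\lambda>0$, and $\psi_1\equiv1$. Theorem 5 gives solutions of the form $\sum_i\alpha_ik(\cdot,x_i)+b$ with $\sum_i\alpha_i=0$. The equality constraint of the dual program is thus obtained without convex duality.

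**Example 10 (A kernel without projections)** On $\mathbb R^3$ let $k(a,b)=a_1b_2+a_2b_1+a_3b_3$. The finite expansions are the functions $f=k(\cdot,w)$ with $w\in\mathbb R^3$, and $Q(f)=2w_1w_2+w_3^2$. Take the single training point $e=(1,0,0)$, so that $f(e)=w_2$. The function $k(\cdot,e)$ is nonzero, yet it vanishes at $e$ and has $Q=0$. Statements (a) and (c) of Remark 4 are therefore both false for this kernel. Remark 7 still applies. For instance, under the hard constraint $f(e)=0$, the minimizers of $Q$ are given by $w_2=w_3=0$, and these are exactly the multiples of $k(\cdot,e)$.

## 3 Conclusion

The generalized representer theorem follows, at full strength, from Gaussian elimination and the expansion of one square. Both ingredients are classical, as is the variational idea that links them. If the geometry of the RKHS is taken for granted, the projection proof and ours each take a few lines. The saving appears when both are proved in full: ours omits the existence of the projection, the Pythagorean identity and the definiteness of the norm. Example 10 shows that the geometry has not simply been hidden, since the argument remains valid where projections and definiteness fail.
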